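# Monitoring Dynamic Leakage

Claude

*Autonomous unpublished manuscript*

### *A Square-Root Law and the Cost of Independence from the Secret*

**Abstract.** Chu, Hashimoto and Seki measure the leakage of one run of a program by $\mathrm{QIF2}(o)=-\log p(o)$, and show that it is hard to compute from the program and the output $o$. A run-time monitor has more to work with, since it sees the secret and every step of the run. We ask how much this helps, and how much the monitor's own reading then reveals about the secret.

Suppose that a program makes at most $T$ calls to an ideal library, such as a random oracle or a large random permutation. We prove that a computationally unbounded monitor estimates QIF2 with root-mean-square error $O(\sqrt T)$ without making any further call. If its reading may reveal only $\kappa\le1$ additional nats, the error is $O(\sqrt{T/\kappa})$. Both bounds are optimal, the second for $\kappa\ge 1/T$, even for monitors that make exponentially many forward calls to a random permutation. For programs without a library, any one-way function secure against circuits yields programs $P$ on which every polynomial-size monitor almost always errs by more than $|P|^{1/2-\varepsilon}$. No fully black-box construction from one-way functions or permutations can raise the exponent above $1/2$.

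**Keywords:** Quantitative information flow · Dynamic leakage · Run-time monitor · One-way function.

## 1 Introduction

Dynamic leakage is the amount of secret information disclosed by one particular output. Its intended user is a monitor, which watches a run and reacts if too much is disclosed. Following Bielova [5], Chu et al. [8] list requirements for such a measure. One of them, (R2), is that its value should not depend on the secret, because the monitor's reaction would otherwise be a side channel. Their measure $\mathrm{QIF2}(o)=-\log p(o)$ meets the requirement, but it is $\sharp P$-hard to compute even for loop-free programs.

That hardness result concerns an algorithm that receives only the program and an output. A monitor also holds the secret, the coins and the trace. The true value of QIF2 does not depend on these, but a feasible *estimate* of it may. This raises two questions. How accurate can a monitor be if it uses everything it sees? And how much of that accuracy survives (R2)?

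**Example 1.** Let $\pi$ be a one-way permutation of $\{0,1\}^\lambda$ with hard-core bit $\beta$. Let the secret $(b,u,c)$ be uniform, where $b$ and $c$ are bits.

> if $b$ then $O\gets(u,c)$ else $O\gets(\pi(u),\beta(u))$

Outputs that the second branch can produce are three times as likely as the others. A monitor that has watched the first branch therefore knows the leakage only up to an ambiguity of $\log 3$. To resolve it, the monitor would have to predict $\beta(\pi^{-1}(u))$.

Running $k$ copies of this program gives an uncertainty of order $\sqrt k$. One might expect that a cleverer program could make its hidden ambiguities point in the same direction, and so reach order $k$. We show that ideal primitives never permit this. Our contributions are as follows.

- **A square-root law.** For every program with at most $T$ calls to an ideal library, the observed run determines QIF2 up to root-mean-square error $\sqrt{2T}$, whatever the length of the secret (Theorem 1). For uniform inputs and a random oracle, one call to an approximate model counter achieves error $O(\sqrt T)$ with any constant confidence (Theorem 4).
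- **The cost of (R2).** For ideal libraries and monitors with a bounded number of extra calls, the optimal worst-case error is $\Theta(\sqrt{T/\kappa})$, where $\kappa\in[1/T,1]$ bounds the side channel (Theorems 1 and 2). The lower bound also holds for polynomial-size monitors and any one-way permutation.
- **Hardness from any one-way function.** Against polynomial-size monitors, one-way functions force error $|P|^{1/2-\varepsilon}$ although the secret is known (Theorem 3). The exponent is optimal for fully black-box constructions (Corollary 1).

**Related work.** Monitors that track an attacker's knowledge or bound the flow of a run are given in [4,20]. Soares et al. [24] develop the axiomatics of dynamic leakage. Redberg and Wang [22] study the private release of a data-dependent privacy loss for one learning mechanism. In their setting the quantity itself is sensitive, whereas here only its computation forces a side channel.

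Estimating $p(o)$ *from the output alone* is hard on average essentially if and only if one-way functions exist [17,18]. The hardness proof hides whether a random or a pseudorandom branch was taken, and so it fails against a monitor. The notion closest to ours is the decisional second-preimage resistance of Bernstein and Hülsing [3]. It is the assumption that, given $x$, one cannot tell whether $f(x)$ has another preimage. Theorem 3 derives a quantitative form of such hardness from an arbitrary one-way function.

Pietrzak et al. [21] and Fischlin and Rohrbach [12] prove black-box limits on lossy functions. These concern the size of the whole image, and not the leakage of one run. Abbe and Montanari [2] and Abbe and Edwards [1] prove concentration of the logarithm of the number of solutions for particular planted constraint problems. Theorem 1 is a bound of this kind for arbitrary adaptive programs. We know of no earlier upper bound of this generality, and of no earlier trade-off with (R2).

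**Structure of the remaining parts:** Section 2 defines monitors and their side channel. Section 3 proves the upper and lower bounds. Section 4 realizes the upper bound by model counting, and Section 5 lists what remains open.

## 2 New Notions for Run-Time Monitoring

Logarithms are natural, and information is measured in nats. A program $P$ has a secret $S$ with a known prior, private coins and an output $O$. All of them range over finite sets.

An **ideal library** $F$ is a finite family of independent components, drawn independently of the secret and the coins. Each component is one of the following:

- an *entry*, which is a random variable with any distribution on a finite set;
- a uniformly random *permutation* of a finite set.

A *call* reads one entry, or evaluates one permutation or its inverse at one point. A random oracle is a family of entries, and an ideal cipher is a family of permutations. Calls may be adaptive.

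The library is drawn once and is known to the attacker. Writing $p_F(o)$ for the probability of output $o$ under $F$, the dynamic leakage of the run is
$$L=\mathrm{QIF2}(O)=-\log p_F(O).$$
For deterministic programs this equals the other measure of [8], $\mathrm{QIF1}(o)=-\log\sum_{s:\,p(s|o)>0}p(s)$.

The **view** $V$ of a run consists of the secret, the coins, and the calls with their answers. A **monitor** for $P$ is a randomized algorithm that receives $V$, possibly makes extra calls, and returns a real **reading** $R$. Its error is $|R-L|$, and its **side channel** is the conditional mutual information
$$I(S;R\mid O,F).$$
This is what the reading tells an attacker who has already seen the output. Requirement (R2) asks that it be zero. Unless stated otherwise, probabilities are taken over the library, the run and the monitor's coins.

## 3 Accuracy Results

### 3.1 Assumptions and overview

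Loop-free programs are Boolean circuits, and $|P|$ is the number of gates. A polynomial-size monitor is a family of randomized circuits with a fixed-point output. All cryptographic assumptions are made against polynomial-size circuits. Table 1 summarizes the results.

**Table 1.** Error in estimating QIF2. The upper bounds hold for all programs. Each lower bound holds for a suitable family.

| Setting | Monitor | Any side channel | Side channel $\le\kappa$, for $1/T\le\kappa\le1$ |
|---|---|---|---|
| Ideal library, $T$ calls (Theorem 1) | unbounded time, no extra call | $O(\sqrt T)$ | $O(\sqrt{T/\kappa})$ |
| Random permutation, $T$ calls (Theorem 2) | boundedly many forward calls | $\Omega(\sqrt T)$ | $\Omega(\sqrt{T/\kappa})$ |
| One-way permutation, $T$ evaluations (Theorem 2) | polynomial size | $\Omega(\sqrt T)$ | $\Omega(\sqrt{T/\kappa})$ |
| One-way function (Theorem 3) | polynomial size | $\lvert P\rvert^{1/2-\varepsilon}$ | |
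| Quadratic residuosity (Proposition 1) | polynomial size | $\lvert P\rvert^{1-\varepsilon}$ | |

We use two standard variance inequalities. Write $x_+=\max(x,0)$.

**(V1)** (Efron–Stein; see [6].) If $f$ is a function of independent components, then $\operatorname{Var}f\le\sum_c\mathbb E\operatorname{Var}_cf$, where $\operatorname{Var}_c$ is the variance over component $c$ alone. Moreover, $\mathbb E\operatorname{Var}_cf=\mathbb E(f'-f)_+^2$, where $f'$ is the value after resampling $c$.

**(V2)** If $f$ is a function of a uniform bijection between two sets of size $M$, then
$$\operatorname{Var}f\le\frac1M\sum_{\{a,b\}}\mathbb E(f^{ab}-f)_+^2,$$
where $f^{ab}$ is the value after exchanging the images of $a$ and $b$. This restates the fact that the random transposition walk has spectral gap $2/M$ [10].

### 3.2 Programs with an ideal library

**Theorem 1.** *Let $P$ be a possibly probabilistic program, with any prior, that makes at most $T\ge1$ calls in every run. Assume that each permutation in the library has at least $2T$ points. Put $\hat L=\mathbb E[L\mid V]$.*

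1. *$\mathbb E(L-\hat L)^2\le2T$. If the library has only entries, the bound is $T$.*
2. *For every $\kappa>0$, some monitor with no extra call has side channel at most $\kappa$ and mean squared error at most $2T+T/\kappa$.*

The idea is that a library value outside the view can matter much only if most explanations of the output use it. The observed run is itself a random explanation, so it rarely misses such a value.

(Proof) A *cell* is an entry, or a point $a$ in the domain of a permutation $\pi$. A run *touches* an entry by reading it. It touches the point $a$ by calling $\pi$ at $a$ or $\pi^{-1}$ at $\pi(a)$. Let $t_a$ be the probability that the run touches cell $a$. Each call touches one cell, so $\sum_at_a\le T$.

For a set $A$ of cells, let
$$\mu_A=\Pr[\text{the run touches }A\mid O,F].$$
Suppose that $F'$ differs from $F$ only on $A$. Every run under $F$ that avoids $A$ is also a run under $F'$, with the same probability. Hence $p_{F'}(O)\ge(1-\mu_A)\,p_F(O)$, and $L'=-\log p_{F'}(O)$ satisfies
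$$(L'-L)_+\le-\log(1-\mu_A).\tag{1}$$

We have $x\log^2x\le(1-x)^2$ on $[0,1]$. Indeed, with $x=e^{-2t}$ this reads $2t\le e^t-e^{-t}$. Conditioning on $(O,F)$ therefore gives
$$\mathbb E\big[\mathbf 1\{\text{the run avoids }A\}\log^2(1-\mu_A)\big]
=\mathbb E\big[(1-\mu_A)\log^2(1-\mu_A)\big]\le\mathbb E\mu_A^2\le\sum_{a\in A}t_a.\tag{2}$$

Now condition on $V$. This fixes $O$ and the touched cells. The components remain independent. Untouched entries keep their distributions, and each permutation is a uniform bijection on its untouched points. Apply (V1) to $L$ under this conditional law, and average over $V$.

By (1) and (2) with $A=\{a\}$, an entry $a$ contributes at most $t_a$.

A permutation on $N$ points has at least $N/2$ untouched points. By (V2), and by (1) and (2) with $A=\{a,b\}$, it contributes at most
$$\frac2N\sum_{\{a,b\}}(t_a+t_b)\le2\sum_at_a,$$
where the sums range over its own points. Adding the contributions proves part 1.

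For part 2, let $R=\hat L+\xi$, where $\xi$ is an independent centered Gaussian of variance $T/\kappa$. The mean squared error is at most $2T+T/\kappa$. The distribution $\mathcal N(L,T/\kappa)$ depends only on $(O,F)$, so
$$I(S;R\mid O,F)\le I(V;R\mid O,F)\le\mathbb E\,D_{KL}\big(\mathcal N(\hat L,T/\kappa)\,\big\|\,\mathcal N(L,T/\kappa)\big)=\frac{\kappa\,\mathbb E(\hat L-L)^2}{2T}\le\kappa.\qquad\square$$

### 3.3 The cost of independence from the secret

One program shows that both parts of Theorem 1 are tight. Let $\pi$ be a permutation of $\{0,1\}^\lambda$, let $\beta:\{0,1\}^\lambda\to\{0,1\}$, and put $K=4k$. The secret of $P_{k,\lambda}$ consists of the following independent, uniformly distributed parts:

- an integer $w\in\{k,\dots,2k-1\}$;
- an ordering $\tau$ of $\{1,\dots,K\}$;
- pairs $(u_i,c_i)\in\{0,1\}^\lambda\times\{0,1\}$ for $1\le i\le K$.

The output is $(y_1,\dots,y_K)$, where block $i$ executes

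> if $\tau(i)\le w$ then $y_i\gets(u_i,c_i)$ else $y_i\gets(\pi(u_i),\beta(u_i))$.

We call the $w$ blocks that take the first branch *raw*. The program is deterministic and makes at most $T=3k$ calls.

**Theorem 2.** *Assume one of the following.*

- **(a)** *$\pi$ is uniformly random and $\beta(u)$ is the first bit of $u$. The monitor has unbounded time and makes at most $Q$ extra calls, all forward. Also $2^\lambda\ge6k^3(Q+4k)$.*
- **(b)** *$\pi$ is a one-way permutation with hard-core bit $\beta$ [14]. Both $k$ and the size of the monitor are polynomial in $\lambda$, and $\lambda$ is sufficiently large.*

*If a monitor for $P_{k,\lambda}$ has side channel at most $\kappa$, then for every $\Delta\ge0$,*
$$\Pr[\,|R-L|\le\Delta\,]\le(6\Delta+1)\left(6\sqrt{\frac{\min(\kappa,1)}k}+\frac9k\right).$$

Thus, with probability at least $1/2$, the error is $\Omega(\sqrt k)$ for every monitor, and it is $\Omega(\sqrt{k/\kappa})$ when $1/k\le\kappa\le1$.

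(Proof) *Step 1: the leakage.* Let $Y=\{(\pi(u),\beta(u)):u\in\{0,1\}^\lambda\}$, which contains half of all pairs. Let $m$ be the number of $i$ with $y_i\notin Y$. Put
$$B_w(m)=2^{-w}\binom wm,\qquad \rho(m)=\frac1k\sum_{w=k}^{2k-1}B_w(m).$$
An output $o$ is possible only if its $m$ blocks outside $Y$ are raw. Hence
$$\Pr[O=o\mid w,\pi]=\frac{\binom{K-m}{w-m}}{\binom Kw}\,2^{-\lambda K-w}=2^{-\lambda K}\,\frac{B_w(m)}{\binom Km}.\tag{3}$$

This formula has three consequences. Given $w$, the count $m$ has distribution $B_w$. The posterior of $w$ given $(O,\pi)$ depends only on $m$. Finally, $L=\ell(m)$, where
$$\ell(m)=\lambda K\log2+\log\binom Km-\log\rho(m),\qquad 0\le m<2k.$$

Increasing $m$ by one multiplies each nonzero value of (3) by $(w-m)/(K-m)\le1/2$. So $\ell(m+1)-\ell(m)\ge\log2$. Let $J$ be an index for which $\ell(J)$ is nearest to $R$. Then
$$|R-L|\le\Delta\quad\Longrightarrow\quad|J-m|\le2\Delta/\log2\le3\Delta.\tag{4}$$

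*Step 2: the monitor learns nothing about $m$ beyond $w$.* A raw block lies outside $Y$ exactly when $c_i\ne\beta(\pi^{-1}(u_i))$. Replace these hidden bits $\beta(\pi^{-1}(u_i))$ by fresh coins, and call the resulting count $\tilde m$. Given $w$, it has distribution $B_w$ and is independent of $J$. We claim that
$$(w,m,J)\text{ and }(w,\tilde m,J)\text{ are within total variation distance }1/k^2.\tag{5}$$

In case (a), the program and the monitor together make at most $Q'=Q+3k$ calls. Two raw values $u_i$ coincide with probability at most $2k^2/2^\lambda$. Some call returns a raw $u_i$ with probability at most $4kQ'/2^\lambda$. If neither happens, then, given everything seen, the preimages of the raw $u_i$ form a uniform tuple of distinct uncalled points. Such a tuple is within distance $2k(Q'+2k)/2^\lambda$ of independent uniform points. The three terms sum to $6k(Q+4k)/2^\lambda\le1/k^2$.

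In case (b), a hybrid argument shows that the hidden bits are computationally indistinguishable from fresh coins, even given $S$. The index $J$ is computed from $R$ by comparisons with $O(k)$ constants. The triple $(w,m,J)$ has polynomially many values, so every event about it is decided by a polynomial-size circuit. The distance is therefore negligible, which proves (5).

*Step 3: a score function.* We use a discrete score identity in the manner of Robbins [23]. Let $X(w,m)=(w-2m-1)/(m+1)$. For all $m\ge0$,
$$B_w(m+1)-B_w(m)=X(w,m)\,B_w(m).\tag{6}$$
On the support of $(w,m)$ we have $|X|\le2k$.

To bound the second moment, use $(m+1)^{-2}\le2/((m+1)(m+2))$ and
$$\frac{B_w(m)}{(m+1)(m+2)}=\frac{4B_{w+2}(m+2)}{(w+1)(w+2)}.$$
If $m'$ has distribution $B_{w+2}$, then $\mathbb E(w+3-2m')^2=w+3$. Hence
$$\mathbb E[X^2\mid w]\le\frac{8(w+3)}{(w+1)(w+2)}\le\frac8k.\tag{7}$$

Pascal's rule gives $B_w(m+1)-B_w(m)=2\big(B_w(m+1)-B_{w+1}(m+1)\big)$, which telescopes over $w$. Together with (6), this yields
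$$\mathbb E\big|\mathbb E[X\mid m]\big|=\sum_{m\ge0}|\rho(m+1)-\rho(m)|=\frac2k\sum_{m\ge0}|B_k(m+1)-B_{2k}(m+1)|\le\frac4k.\tag{8}$$

*Step 4: the side channel limits guessing.* Let $a(m,j)=\Pr[\tilde m=m,\ J=j]$, and let $\sigma(m,j)$ be the sign of $a(m+1,j)-a(m,j)$. Put $f=\sigma(m,J)X(w,m)$. Since $a(m,j)=0$ for $m\ge 2k$, equations (6) and (5) give
$$\sum_j\max_ma(m,j)\le\sum_{j,m}|a(m+1,j)-a(m,j)|=\mathbb E\big[\sigma(\tilde m,J)X(w,\tilde m)\big]\le\mathbb Ef+\frac4k.\tag{9}$$

Let $\mu$ be the law of $(w,J,O,\pi)$. Let $\nu$ be the law obtained from it by making $w$ and $J$ conditionally independent given $(O,\pi)$. The squared Hellinger distance is at most the divergence, so
$$\sum(\sqrt\mu-\sqrt\nu)^2\le D_{KL}(\mu\|\nu)=I(w;J\mid O,\pi)\le\kappa.$$
The posterior of $w$ depends only on $m$, so (8) gives $\mathbb E_\nu f\le4/k$. The pair $(w,m)$ has the same law under $\mu$ and $\nu$. By Cauchy–Schwarz and (7),
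$$\mathbb E_\mu f-\mathbb E_\nu f\le\sum|f|\,|\sqrt\mu-\sqrt\nu|\,(\sqrt\mu+\sqrt\nu)\le2\sqrt{8\kappa/k}.$$
Also $\mathbb E_\mu f\le\sqrt{8/k}$ by (7) alone. Therefore (9) is at most $6\sqrt{\min(\kappa,1)/k}+8/k$.

For each $j$, at most $6\Delta+1$ integers lie within $3\Delta$ of $j$. So $\Pr[|J-\tilde m|\le3\Delta]$ is at most $6\Delta+1$ times this bound. Applying (4) and (5) finishes the proof. $\square$

For $\kappa=0$ the theorem gives error $\Omega(k)$. All values of $\ell$ lie in an interval of length $O(k)$, because $\binom Km\le2^K$ and $2^{-2k}/k\le\rho(m)\le1$. So on this program, a monitor that obeys (R2) exactly beats a constant guess by at most a constant factor.

### 3.4 Programs without a library

Theorem 2 relies on the regularity of a permutation. The square-root hardness, without the dependence on $\kappa$, needs only the weakest cryptographic assumption.

**Theorem 3.** *Assume that one-way functions exist, and let $0<\varepsilon<1/2$. There is a polynomial-size family of deterministic loop-free programs $P_\lambda$, with uniformly distributed secrets, such that every polynomial-size monitor satisfies*
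$$\Pr\big[\,|R-L|\le|P_\lambda|^{1/2-\varepsilon}\,\big]\to0\qquad(\lambda\to\infty).$$

We first build a weakly hard program and then amplify it. By [16], there is a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$. Consider the program whose secret $x=(j,b,u,v)$ is uniform on $\{1,\dots,2\lambda\}\times\{0,1\}\times\{0,1\}^\lambda\times\{0,1\}^{2\lambda}$:

> if $b$ then $O\gets(j,\ v_{\le j})$ else $O\gets(j,\ G(u)_{\le j})$.

Here the subscript denotes the first $j$ bits. Let $\Lambda(y)=2^{|y|}\Pr_u[G(u)\text{ begins with }y]$. A run with output $(j,y)$ has leakage
$$h(x)=\log(4\lambda)+j\log2-\log(1+\Lambda(y)),$$
which lies in $[0,2\lambda]$ for $\lambda\ge5$.

**Lemma 1.** *Every polynomial-size circuit family $A$ satisfies $\Pr_x[|A(x)-h(x)|>1/4]>1/(400\lambda)$ for all large $\lambda$.*

(Proof) We run $A$ on pseudorandom strings whose density is bounded, an idea also used by Liu and Pass [19].

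Suppose that the bound fails for infinitely many $\lambda$. For a string $y$ of length $j$, let $\mathrm{err}(y)$ be the probability that $A$ errs by more than $1/4$ on $(j,1,u,v)$. Here $u$ is uniform and $v$ is a uniform extension of $y$. Summing over all nonempty $y$ of length at most $2\lambda$,
$$\sum_y2^{-|y|}\mathrm{err}(y)\le\frac{4\lambda}{400\lambda}=\frac1{100}.$$

Given $z\in\{0,1\}^{2\lambda}$, run $A$ in this way on every prefix of $z$. This yields an estimate of $\log(1+\Lambda(z_{\le j}))$ for each $j$. Accept if some estimate exceeds $\log8$.

If $z$ is uniform, then $\Lambda(z_{\le j})$ is a nonnegative martingale with mean one. It exceeds $5$ with probability at most $1/5$, by the maximal inequality. Since $8e^{-1/4}>6$, the test accepts with probability at most $1/5+1/100$.

If $z=G(u)$, then $\Lambda(z)\ge2^\lambda\ge 10$. Let $y$ be the first prefix with $\Lambda(y)\ge10$. One more bit at most doubles $\Lambda$, so $\Lambda(y)<20$. Each such $y$ occurs with probability at most $20\cdot2^{-|y|}$. Hence $A$ errs on it with total probability at most $20/100$. Otherwise the estimate is at least $\log11-1/4>\log8$. So the test accepts with probability at least $4/5$, contradicting pseudorandomness. $\square$

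**Lemma 2.** *Let $h:\mathcal X\to[0,B]$, and let $x_1,\dots,x_k$ be independent and uniform in $\mathcal X$. Let $\Delta\ge\max(B,1)$. Suppose that a randomized circuit of size $s$ outputs $R$ with*
$$\Pr\Big[\big|R-\textstyle\sum_rh(x_r)\big|\le\Delta\Big]\ge\gamma>0.$$
*Then some circuit $A$ of size $\mathrm{poly}(s,k,\Delta,1/\gamma,\log|\mathcal X|)$ satisfies*
$$\Pr_x[\,|A(x)-h(x)|>1/4\,]\le\frac{10^6\Delta^2}{\gamma^4k}.$$

(Proof) Write $e(t)=e^{\mathrm it}$ and $D=R-\sum_rh(x_r)$. We first find a large Fourier coefficient of $D$, by Esseen's smoothing method [11]. The function
$$\int_{-1}^1(1-|t|)\,e(tz)\,dt=\Big(\frac{\sin(z/2)}{z/2}\Big)^2$$
is nonnegative, and is at least $0.9$ for $|z|\le1$. Hence
$$\int_{-1}^1(1-|t|)\,\mathbb E\,e(tD/\Delta)\,dt\ge0.9\gamma.$$
The range $|t|<\gamma/5$ contributes at most $0.4\gamma$, and the total weight is one. So there is a frequency $\omega\in[\gamma/(5\Delta),\,1/\Delta]$ for which $\alpha=\mathbb E\,e(\omega D)$ has $|\alpha|\ge\gamma/2$.

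Let $\alpha_r(x)=\mathbb E[e(\omega D)\mid x_r=x]$. The functions $\alpha_r(x_r)-\alpha$ are projections of $e(\omega D)$ onto mutually orthogonal subspaces. By Bessel's inequality, some $r$ has $\mathbb E|\alpha_r(x_r)-\alpha|^2\le1/k$.

Put $\eta=\omega|\alpha|/100$, so that $\eta\ge\gamma^2/(1000\Delta)$. Call $x$ *good* if $|\alpha_r(x)-\alpha|\le\eta$. The fraction of $x$ that are not good is at most $1/(k\eta^2)\le10^6\Delta^2/(\gamma^4k)$.

Now consider
$$\Phi(x)=\mathbb E\Big[e\Big(\omega\big(R-\textstyle\sum_{r'\ne r}h(x_{r'})\big)\Big)\,\Big|\,x_r=x\Big]=e(\omega h(x))\,\alpha_r(x).$$
By Hoeffding's inequality and a union bound, some set of $O(\eta^{-2}\log(2|\mathcal X|))$ samples of the other inputs and the coins gives an empirical mean $\tilde\Phi(x)$ within $\eta$ of $\Phi(x)$ for every $x$. Hard-wire these samples, their sums $\sum_{r'\ne r}h(x_{r'})$, and $r,\omega,\alpha$. Let $A(x)$ be the multiple $a$ of $1/100$ in $[0,B]$ that minimizes $|\tilde\Phi(x)-\alpha e(\omega a)|$.

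For good $x$ we have $|\tilde\Phi(x)-\alpha e(\omega h(x))|\le2\eta$. The grid point nearest to $h(x)$ therefore achieves at most $3\eta$, and so
$$|\alpha|\,\big|e(\omega A(x))-e(\omega h(x))\big|\le5\eta.$$
Since $\omega B\le1$, the left side is at least $|\alpha|\,\omega\,|A(x)-h(x)|/2$. Hence $|A(x)-h(x)|\le1/10$. The slack up to $1/4$ absorbs the rounding of all arithmetic to polynomially many bits. $\square$

**Proof of Theorem 3.** Let the program of Lemma 1 have size at most $\lambda^d$. Let $P_\lambda$ consist of $k=\lambda^c$ independent copies of it, so that $L=\sum_rh(x_r)$. Put $\Delta=\lambda^{(c+d)(1/2-\varepsilon)}$, which is at least $|P_\lambda|^{1/2-\varepsilon}$. For a large enough constant $c$, we have $\Delta\ge2\lambda$ and $\Delta^2/k\le\lambda^{d-2\varepsilon c}\le\lambda^{-2}$.

Suppose that a monitor succeeds with a constant probability $\gamma>0$ for infinitely many $\lambda$. Lemma 2 then gives polynomial-size circuits that fail with probability $O(\lambda^{-2})$. This contradicts Lemma 1. $\square$

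The proof uses the one-way function as a black box. No such proof can give a larger exponent.

**Corollary 1.** *There is no fully black-box construction, from one-way permutations or one-way functions, of polynomial-size programs with at most $T$ calls that no efficient monitor estimates within $20\sqrt T$ with probability $0.99$.*

(Proof) Such a construction comes with a reduction. For every choice of the primitive, the reduction turns any monitor that succeeds for infinitely many $\lambda$, efficient or not, into an inverter. It makes polynomially many calls to the monitor and the primitive.

Take the primitive to be an independent random permutation at each length. Let the monitor read the permutations with fewer than $2T$ points in full, using fewer than $4T$ calls. It treats them as constants and returns $\hat L$.

By Theorem 1 and Markov's inequality, for each $\lambda$ the mean squared error is at most $4T$ for at least half of the libraries. For those libraries, Chebyshev's inequality shows that the monitor succeeds. So with probability at least $1/2$ it succeeds for infinitely many $\lambda$. The reduction then inverts a random permutation with polynomially many calls and non-negligible probability. This happens with probability zero [13]. $\square$

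Algebraic structure does break the square-root barrier, as the encryption scheme of Goldwasser and Micali [15] shows.

**Proposition 1.** *Under the quadratic residuosity assumption, for each $\varepsilon>0$ there is a samplable family of deterministic loop-free programs on which every polynomial-size monitor errs by more than $|P|^{1-\varepsilon}$ with probability at least $1/2-o(1)$. The probability includes the choice of the program.*

(Proof) Hard-wire a product $N$ of two random $\lambda$-bit primes. The secret consists of a uniform $x$ of Jacobi symbol $1$, uniform units $r_1,\dots,r_k$, and uniform bits $b_1,\dots,b_k$. The output is $x$ together with all $x^{b_i}r_i^2\bmod N$.

If $x$ is a square, then $L=\log(\varphi(N)/2)+k\log(\varphi(N)/4)$. Otherwise $L$ is larger by $k\log2$. For polynomial $k$, replacing $\varphi(N)$ by $N$ changes these values negligibly. So a reading within $k/3$ decides whether $x$ is a square. Finally, $|P|\le k\cdot\mathrm{poly}(\lambda)$, and we take $k$ to be a large power of $\lambda$. $\square$

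### 3.5 Other measures of dynamic leakage

Chu et al. compare QIF2 with QIF1, with the Shannon difference $\mathrm{QIF}^{dyn}(o)=H(S)-H(S\mid o)$, and with the belief measure of Clarkson et al. [9].

The belief measure equals $\log p_F(o\mid s)-\log p_F(o)$. Up to sign, its first term is the QIF2 of the program with its secret fixed to $s$. Applying Theorem 1 to both terms gives a monitor with mean squared error at most $8T$.

The other two measures obey no such law. In particular QIF1, which [8] presents as easier to calculate than QIF2, can be much harder to monitor.

**Proposition 2.** *For every $n$, there is a probabilistic program with one call to a random permutation of $\{0,1\}^\lambda$ and a uniform secret of $n+\lambda+2$ bits with the following property. For each of $\mathrm{QIF1}$ and $\mathrm{QIF}^{dyn}$, every monitor with $Q$ extra forward calls errs by more than $n/5$ with probability at least $1/4-O((Q+1)2^{-\lambda})$.*

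(Proof) Take Example 1 with $\pi$ random and $\beta(u)$ the first bit of $u$. Add an $n$-bit secret $t$. The first branch also outputs $t$, and the second also outputs $n$ fresh coins.

Consider a run of the first branch. If $(u,c)\notin Y$, the output determines the secret. If $(u,c)\in Y$, the posterior puts mass $1/3$ on the true secret and spreads mass $2/3$ evenly over $2^{n+1}$ others. For each of the two measures, the values in these two cases differ by at least $\frac23(n+1)\log2>2n/5$.

A reading within $n/5$ therefore determines $\beta(\pi^{-1}(u))$. As in Step 2 of Theorem 2, this bit can be guessed with probability at most $1/2+O((Q+1)2^{-\lambda})$. The first branch is taken with probability $1/2$. $\square$

## 4 Model counting-based monitoring

The estimate $\hat L$ averages over exponentially large libraries, so Theorem 1 is not yet an algorithm. For a random oracle it can be replaced by projected model counting, the tool used in [8]. The counted formula contains a small *mock* library that agrees with the recorded calls. It needs no description of the real library.

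**Theorem 4.** *Let $P$ be a loop-free program whose secret and coins form $n$ uniform bits. Suppose that it makes at most $T$ calls to a uniformly random table $F:\{0,1\}^{a}\to\{0,1\}^{b}$, where $n,a,b,Tb\le|P|$. Let $0<\delta<1$.*

*From $P$ and $V$, with no extra call, one can construct a random Boolean formula in time $\mathrm{poly}(|P|,\log(1/\delta))$ with the following property. If $C$ is within a factor $2$ of its number of projected models, then $R=\log(2^n/C)$ satisfies*
$$\Pr\big[\,|R-L|>2\sqrt{T/\delta}+2\,\big]\le3\delta.$$

(Proof) Let $F^*$ return the recorded answer at each address called in $V$. Elsewhere, let it evaluate a random polynomial of degree less than $r$ over $GF(2^{\max(a,b)})$, truncated to $b$ bits. Its unrecorded entries are $r$-wise independent. The formula says that $P$ with library $F^*$ outputs $O$, and it is projected onto the $n$ input bits.

Fix $V$. Let $N(F)$ be the number of inputs that produce $O$ under $F$, so that $L=\log(2^n/N(F))$. We use two known results.

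- For each threshold $\theta>0$, a constant-depth circuit of size $2^{\mathrm{poly}(n)}$ on $2^n$ bits accepts if at least $2\theta$ of them are $1$, and rejects if at most $\theta$ are [25].
- A circuit of depth $d$ and size $s$ is $\varepsilon$-fooled by every $(\log(s/\varepsilon))^{O(d^2)}$-wise independent distribution [7].

Whether a given input produces $O$ is a DNF of size $2^{O(|P|)}$ in the bits of the table. So for a suitable $r=\mathrm{poly}(|P|,\log(1/\delta))$ and every $\theta$,
$$\Pr[N(F^*)\ge2\theta\mid V]\le\Pr[N(F)>\theta\mid V]+\delta/2,$$
$$\Pr[N(F^*)\le\theta\mid V]\le\Pr[N(F)<2\theta\mid V]+\delta/2.$$

Let $\Delta=\sqrt{T/\delta}$ and $\hat N=2^ne^{-\hat L}$. By Theorem 1 and Chebyshev's inequality, $\Pr[|L-\hat L|>\Delta]\le\delta$. Use $\theta=e^\Delta\hat N$ in the first inequality and $2\theta=e^{-\Delta}\hat N$ in the second, and average over $V$. Except with probability $2\delta$, the number $\log(2^n/N(F^*))$ is then within $\Delta+\log2$ of $\hat L$. The counter adds at most $\log2$ more. Hence $|R-L|\le2\Delta+2\log2$, except with probability $3\delta$. $\square$

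Counting within a factor $2$ can be done in randomized polynomial time with an NP oracle [25], and that oracle needs no access to $F$. We make no claim about the practical running time.

## 5 Conclusion

Seeing the secret helps a monitor, although QIF2 does not depend on the secret. With an ideal library, the observed run determines the leakage up to the square root of the number of calls. Achieving this accuracy can require a side channel: for $1/T\le\kappa\le1$, the optimal worst-case squared error is of order $T/\kappa$. One-way functions already force errors of nearly square-root size, and black-box use of them cannot force more.

Two questions remain open. First, can a monitor with polynomially many extra calls replace $T$ in Theorem 1 by the number of input bits, up to logarithmic factors? Second, does the dependence on $\kappa$ in Theorem 2 follow from arbitrary one-way functions? Our proof of it needs a permutation.

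## References

1. E. Abbe, K. Edwards, *Concentration of the number of solutions of random planted CSPs and Goldreich's one-way candidates*, arXiv:1504.08316.
2. E. Abbe, A. Montanari, *Conditional random fields, planted constraint satisfaction, and entropy concentration*, arXiv:1305.4274.
3. D. J. Bernstein, A. Hülsing, *Decisional second-preimage resistance: when does SPR imply PRE?*, ASIACRYPT, 2019.
4. F. Besson, N. Bielova, T. Jensen, *Hybrid monitoring of attacker knowledge*, CSF, 2016.
5. N. Bielova, *Dynamic leakage: a need for a new quantitative information flow measure*, PLAS, 2016.
6. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
7. M. Braverman, *Polylogarithmic independence fools AC⁰ circuits*, J. ACM 57(5), 2010.
8. B. T. Chu, K. Hashimoto, H. Seki, *Quantifying dynamic leakage: complexity analysis and model counting-based calculation*, arXiv:1903.03802.
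9. M. R. Clarkson, A. C. Myers, F. B. Schneider, *Quantifying information flow with beliefs*, J. Computer Security 17(5), 2009.
10. P. Diaconis, M. Shahshahani, *Generating a random permutation with random transpositions*, Z. Wahrscheinlichkeitstheorie 57, 1981.
11. C. G. Esseen, *On the concentration function of a sum of independent random variables*, Z. Wahrscheinlichkeitstheorie 9, 1968.
12. M. Fischlin, F. Rohrbach, *Searching for ELFs in the cryptographic forest*, TCC, 2023.
13. R. Gennaro, L. Trevisan, *Lower bounds on the efficiency of generic cryptographic constructions*, FOCS, 2000.
14. O. Goldreich, L. A. Levin, *A hard-core predicate for all one-way functions*, STOC, 1989.
15. S. Goldwasser, S. Micali, *Probabilistic encryption*, J. Computer and System Sciences 28(2), 1984.
16. J. Håstad, R. Impagliazzo, L. A. Levin, M. Luby, *A pseudorandom generator from any one-way function*, SIAM J. Computing 28(4), 1999.
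17. R. Ilango, H. Ren, R. Santhanam, *Robustness of average-case meta-complexity via pseudorandomness*, STOC, 2022.
18. R. Impagliazzo, L. A. Levin, *No better ways to generate hard NP instances than picking uniformly at random*, FOCS, 1990.
19. Y. Liu, R. Pass, *On one-way functions and Kolmogorov complexity*, FOCS, 2020.
20. S. McCamant, M. D. Ernst, *Quantitative information flow as network flow capacity*, PLDI, 2008.
21. K. Pietrzak, A. Rosen, G. Segev, *Lossy functions do not amplify well*, TCC, 2012.
22. R. Redberg, Y.-X. Wang, *Privately publishable per-instance privacy*, arXiv:2111.02281.
23. H. Robbins, *An empirical Bayes approach to statistics*, Third Berkeley Symposium, 1956.
24. L. D. C. Soares, M. S. Alvim, N. Fernandes, *A new measure for dynamic leakage based on quantitative information flow*, arXiv:2510.20922.
25. L. Stockmeyer, *The complexity of approximate counting*, STOC, 1983.
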